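\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Z{\mathbb{Z}}

\begin{document}

\title{\bf A short proof of asymptotic normality for the test of independence between two random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two kinds of molecules are colocalized when they tend to occupy the same places in a cell. The GcoPS test of Lavancier, P\'ecot, Zengzhen and Kervrann detects this from the empirical covariance of two binary images. It is calibrated by a Gaussian limit, which its authors derive from a central limit theorem for mixing random fields, the Cram\'er--Wold device and the delta method. We prove the same result, under the same hypotheses, without invoking any central limit theorem. We correct the exponential of the statistic by a sum over pairs of close pixels. Two Taylor expansions then show that adding a pixel to the window leaves its mean almost unchanged. A telescoping sum and Chebyshev's inequality complete the argument.
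\end{abstract}

\section{Introduction}

\subsection{The colocalization problem}

In fluorescence microscopy, two proteins are often imaged in the same cell in order to learn whether they interact. After segmentation, each channel becomes a set of pixels, and one asks whether the two sets overlap more than chance would explain. Since nearby pixels are dependent, the usual tests for a contingency table do not apply. \citet{LPZK} model the channels as stationary random sets with a finite range of dependence. Their main theorem, Proposition~1 in their paper and below, states that a suitably normalized empirical covariance is asymptotically standard normal when the sets are independent. This is what provides the $p$-values of their procedure, GcoPS.

\subsection{Probabilistic formulation and existing proofs}

The asymptotic variance of the covariance between two independent lattice processes is classical; see \citet{RH}, and \citet{MDGM} for irregular designs. The substance of the theorem is the normality. \citet{LPZK} first expand the exact variance into three sums. They then apply the theorem of \citet{Bolthausen} on mixing fields, pass to a vector of three proportions by the Cram\'er--Wold device, and use the delta method. Finally, they identify the variance of the limit with the limit of the variances. The dependence between pixels is thus handled inside Bolthausen's theorem.

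Several other methods can handle a finite range of dependence. Blocking \citep{HR} introduces a second spatial scale, discards corridors between blocks, and appeals to the central limit theorem for independent variables. The method of cumulants \citep{Janson88} requires estimates of every order. Martingale approximation, used for sequences by \citet{Janson21}, rests on a martingale central limit theorem. The method of \citet{Stein}, on which Bolthausen's proof is based, passes through a differential equation, either for test functions or for the characteristic function \citep{Tikhomirov}. It also gives rates of convergence \citep{CS}.

\subsection{A compensated exponential}

We write the unnormalized statistic exactly as a sum $W_n$ over pixels, and we let $Q_n$ be the sum of the products of its terms over pairs of close pixels. We show that
\[
\E\exp(itW_n+t^2Q_n/2)\longrightarrow 1
\]
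by building up the window one pixel at a time. Since $Q_n$ obeys the law of large numbers, this formula gives both the normality of the limit and its variance. The only external results needed are Chebyshev's inequality, bounded convergence, L\'evy's continuity theorem and Slutsky's lemma.

The argument draws on known ideas. A random quadratic compensator is the device of \citet{McLeish} for martingales, and changing one summand at a time goes back to \citet{Lindeberg}. Deleting the neighbourhood of a summand, and the law of large numbers for $Q_n$, are both found in \citet{Stein} and \citet{Bolthausen}. Essentially the same $Q_n$, also with a neighbourhood deleted, is used by \citet{Zhang} for self-normalized sums. Our contribution is to combine these ideas into the single recursion \eqref{step}, which we have not seen used for this purpose.

Section~\ref{sec:method} states the result and the key estimate, and Section~\ref{sec:discussion} compares the argument with the earlier ones. The complete proof is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:pairwise} settles a point about the definition of finite-range dependence.

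\section{The method}\label{sec:method}

\subsection{Mathematical setting}

Let $\Gamma_1$ and $\Gamma_2$ be stationary random subsets of $\Z^d$. For $j=1,2$, put
\[
p_j=\P(0\in\Gamma_j),\qquad C_j(h)=\P(0\in\Gamma_j,\ h\in\Gamma_j)-p_j^2 .
\]
A random set $\Gamma$ is \emph{$R$-dependent} if $\Gamma\cap A$ and $\Gamma\cap B$ are independent for all finite $A,B\subset\Z^d$ at Euclidean distance greater than $R$. When both sets have this property, $C_1(h)=C_2(h)=0$ for $\|h\|>R$, and we define
\[
S=\sum_{h\in\Z^d}C_1(h)C_2(h)=\sum_{\|h\|\le R}C_1(h)C_2(h).
\]

The sets are observed in a window $\Omega_n\subset\Z^d$ of $n$ pixels. Its boundary $\partial\Omega_n$ consists of the pixels of $\Omega_n$ adjacent to its complement, and the windows are \emph{regular} if $|\partial\Omega_n|/n\to0$. Write $\hat p_1$, $\hat p_2$ and $\hat p_{12}$ for the fractions of $\Omega_n$ covered by $\Gamma_1$, $\Gamma_2$ and $\Gamma_1\cap\Gamma_2$. Given estimators $\hat C_1,\hat C_2$ and a fixed $\delta$, set
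\[
\hat D_n=\hat p_{12}-\hat p_1\hat p_2,\qquad
\hat S_n(\delta)=\sum_{\|h\|\le\delta}\hat C_1(h)\hat C_2(h),\qquad
T_n=\frac{\sqrt n\,\hat D_n}{\sqrt{\hat S_n(\delta)}},
\]
with $T_n=0$ if $\hat S_n(\delta)\le0$.

\begin{prop}[\citealp{LPZK}]\label{prop:main}
Suppose that $\Gamma_1$ and $\Gamma_2$ are independent, that each is stationary and $R$-dependent, and that $S>0$. Suppose also that the windows $\Omega_n$ are regular, that $\delta\ge R$, and that $\hat C_j(h)\to C_j(h)$ in probability for $j=1,2$ and every $h\in\Z^d$. Then $T_n\to\mathcal N(0,1)$ in distribution as $n\to\infty$.
\end{prop}

\begin{rem}
Our definition of $R$-dependence is the standard one. \citet{LPZK} recall the notion in terms of two single pixels, but they use the standard meaning when they verify Bolthausen's mixing conditions. Independence of distant pairs of pixels alone would not suffice, as Appendix~\ref{sec:pairwise} shows.
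\end{rem}

\subsection{The key estimate}

Call two pixels \emph{close}, and write $x\sim y$, if $\|x-y\|\le R$. Each pixel is close to the same finite number $K$ of pixels, itself included. Sums over $x\sim y$ run over ordered pairs and include the diagonal.

\begin{lem}\label{lem:key}
Let $(Z_x)_{x\in\Omega_n}$ be real random variables such that $|Z_x|\le1$ and $\E(Z_x\mid Z_y,\ y\not\sim x)=0$ for every $x$. Put
\[
W_n=\frac1{\sqrt n}\sum_{x\in\Omega_n}Z_x,\qquad
Q_n=\frac1n\sum_{x,y\in\Omega_n,\ x\sim y}Z_xZ_y .
\]
Then, for every real $t$,
\[
\E\exp(itW_n+t^2Q_n/2)=1+O(n^{-1/2}),
\]
with a constant depending only on $t$ and $K$.
\end{lem}

\begin{rem}
The choice of the exponent has a simple explanation, which the proof does not use. Put $z_x=itZ_x/\sqrt n$. McLeish's argument relies on the product $\prod_x(1+z_x)$ having mean one, which fails here. It becomes true if we expand the product and keep only the monomials in which no two distinct pixels are close. The result is the independence polynomial, or hard-core partition function, of the graph of close pixels \citep{SS}. Its logarithm begins with $\sum z_x-\frac12\sum_{x\sim y}z_xz_y$, which is our exponent, and \eqref{step} is an approximate form of its vertex deletion identity.
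\end{rem}

\section{Discussion}\label{sec:discussion}

The proof has two parts: Lemma~\ref{lem:key}, and a weak law of large numbers. The statistic $\sqrt n\hat D_n$ is itself a sum to which the lemma applies. Hence there is no remainder to control, no vector limit and no delta method. The variance of $\hat D_n$ is never computed, since $S$ arises directly as the limit of $Q_n$.

The dependence between pixels is handled in full, by a calculation hardly longer than the one for independent summands. It needs no blocks, no higher cumulants and no martingale approximation. The nearest earlier proof is the characteristic function version of Stein's method. There, deleting a neighbourhood produces an approximate differential equation in $t$, whose error must be controlled on an interval and then integrated. With the compensator inside the exponential, we work at a single value of $t$ and add up $n$ increments.

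This economy comes from the boundedness of binary images and from the finite range of dependence, both of which are part of Proposition~\ref{prop:main}. We do not claim to replace Bolthausen's theorem for general mixing fields, nor to improve the known rates of convergence.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:key}}

All constants in $O(\cdot)$ are deterministic and depend only on $t$ and $K$. Put $z_x=itZ_x/\sqrt n=O(n^{-1/2})$ and, for $A\subset\Omega_n$,
\[
F(A)=\exp\Big(\sum_{x\in A}z_x-\frac12\sum_{x,y\in A,\ x\sim y}z_xz_y\Big).
\]
Then $F(\emptyset)=1$ and $F(\Omega_n)=\exp(itW_n+t^2Q_n/2)$. The first sum is imaginary and the second has at most $Kn$ terms, so $|F(A)|\le e^{Kt^2/2}$.

Take $x\in\Omega_n\setminus A$. Let $B=\{y\in A:y\not\sim x\}$ and $u=\sum_{y\in A\setminus B}z_y$. Since $|A\setminus B|\le K$, we have $u=O(n^{-1/2})$, and at most $2K^2$ close pairs involve a pixel of $A\setminus B$. Taylor's formula therefore gives
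\begin{align*}
F(A\cup\{x\})/F(A)&=\exp\big(z_x-z_x^2/2-z_xu\big)=1+z_x(1-u)+O(n^{-3/2}),\\
F(B)/F(A)&=\exp\big(-u+O(n^{-1})\big)=1-u+O(n^{-1}).
\end{align*}
As $F(A)$ is bounded, these two lines combine into
\begin{equation}\label{step}
F(A\cup\{x\})=F(A)+z_xF(B)+O(n^{-3/2}).
\end{equation}
The variable $F(B)$ is a bounded function of the $Z_y$ with $y\not\sim x$, so $\E\{z_xF(B)\}=0$. Thus adding a pixel changes $\E F$ by $O(n^{-3/2})$, and adding all $n$ pixels to the empty set gives $\E F(\Omega_n)=1+O(n^{-1/2})$. \qed

\subsection{Application to the two random sets}

Let $X_x=\mathbf 1_{\Gamma_1}(x)-p_1$ and $Y_x=\mathbf 1_{\Gamma_2}(x)-p_2$ for $x\in\Z^d$, and take
\[
Z_x=X_x\{\mathbf 1_{\Gamma_2}(x)-\hat p_2\},\qquad x\in\Omega_n .
\]
The second factor sums to zero over $\Omega_n$, so $W_n=\sqrt n\hat D_n$. We have $|Z_x|\le 1$. Moreover, $X_x$ is centered and independent of the pair formed by $\Gamma_2$ and $(X_y)_{y\not\sim x}$. This pair determines the second factor of $Z_x$ and every $Z_y$ with $y\not\sim x$. Hence Lemma~\ref{lem:key} applies.

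We next show that $Q_n\to S$ in probability. Put
\[
V_x=\sum_{y\in\Z^d,\ y\sim x}X_xX_yY_xY_y ,
\]
so that $\E V_x=S$ by the independence of $\Gamma_1$ and $\Gamma_2$. Each of the fields $(V_x)$ and $(Y_x)$ is bounded, and its values at two pixels more than $3R$ apart are independent. Their averages over $\Omega_n$ therefore have variance $O(1/n)$. By Chebyshev's inequality, $n^{-1}\sum_{x\in\Omega_n}V_x\to S$ and $\hat p_2\to p_2$ in probability. It remains to observe that
\[
\Big|Q_n-\frac1n\sum_{x\in\Omega_n}V_x\Big|\le 2K|\hat p_2-p_2|+K^2\frac{|\partial\Omega_n|}{n}.
\]
The first term accounts for replacing $\hat p_2$ by $p_2$. The second accounts for the close pairs with $x\in\Omega_n$ and $y\notin\Omega_n$: a shortest lattice path from $x$ to $y$ meets $\partial\Omega_n$ at a pixel close to $x$, so there are at most $K|\partial\Omega_n|$ such $x$. Both terms tend to zero in probability.

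Since $|Q_n|\le K$, bounded convergence gives $\E|e^{t^2Q_n/2}-e^{t^2S/2}|\to0$. By Lemma~\ref{lem:key},
\[
e^{t^2S/2}\,\E e^{itW_n}=\E e^{itW_n+t^2Q_n/2}+o(1)\longrightarrow1
\]
for every real $t$. L\'evy's continuity theorem yields $\sqrt n\hat D_n\to\mathcal N(0,S)$ in distribution. Finally, $\hat S_n(\delta)$ is a fixed finite sum of products of consistent estimators and $\delta\ge R$, so it tends to $S>0$ in probability. Slutsky's lemma gives $T_n\to\mathcal N(0,1)$. \qed

\section{Pairwise independence is not sufficient}\label{sec:pairwise}

This example concerns only the reading of the hypothesis and plays no part in the proof. Let $(G_x)_{x\in\Z}$ be independent standard normal variables, let $\epsilon$ be an independent fair sign, and put $\Gamma=\{x\in\Z:G_x+\epsilon G_{x+1}>0\}$. Given $\epsilon$, this set is stationary and $1$-dependent, with coverage $1/2$. Its conditional autocovariance is $1/4$ at lag $0$ and $\arcsin(\epsilon/2)/(2\pi)=\epsilon/12$ at lags $\pm1$. After averaging over $\epsilon$, the indicators of any two distinct pixels are uncorrelated, and hence independent.

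Take independent copies $\Gamma_1,\Gamma_2$ with signs $\epsilon_1,\epsilon_2$, and $\Omega_n=\{1,\dots,n\}$. Use the true autocovariances as estimators, so that $\hat S_n(\delta)=S=1/16$. Conditionally on the signs, Appendix~\ref{sec:proof} shows that $\sqrt n\hat D_n$ tends to $\mathcal N(0,1/16+\epsilon_1\epsilon_2/72)$. Hence $T_n$ tends to the equal mixture of $\mathcal N(0,7/9)$ and $\mathcal N(0,11/9)$, which is not a normal law.

\end{document}
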